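# The exact smoothness threshold for the restricted Nelder–Mead method on convex functions of two variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f:\mathbb R^2\to\mathbb R$ be a convex function of class $C^r$ with bounded level sets. We prove that if $r>r_0=3.0605\ldots$, then the function values of the restricted Nelder–Mead method, which takes no expansion steps, converge to $\min f$ from every nondegenerate initial triangle. Neither strict convexity nor a nonsingular Hessian is required. The statement is false for every $r\le r_0$. The convergence result also holds for those runs of the standard method in which expansions are a sufficiently small fraction of contractions. It contains the theorem of Lagarias, Poonen and Wright, and its proof needs no computer.

**Keywords:** Nelder–Mead simplex method, convergence, convex functions, smoothness, McKinnon's counterexample

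## 1 Introduction

The Nelder–Mead (NM) method [10] minimizes a function by moving a simplex according to comparisons of function values. Its convergence theory is still fragmentary (see [8], [11]). The general results concern the convergence of the simplices [2], or they rely on a sufficient decrease condition [5] or on keeping the simplex regular [1].

More is known for two variables. Lagarias, Reeds, Wright and Wright [7] showed that the three vertex values have a common limit if $f$ is strictly convex with bounded level sets. Galántai [3] proved this for every convex function that is bounded below. The common limit need not be the minimum. McKinnon [9] found strictly convex counterexamples with up to three continuous derivatives, and these use no expansion steps.

Convergence to the minimizer was proved by Lagarias, Poonen and Wright [6] for the restricted method, in which expansions are omitted. They assume that $f\in C^2(\mathbb R^2)$ has bounded level sets and an everywhere positive definite Hessian. This excludes $x^4+y^2$, as well as every function that is not strictly convex.

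Here we determine how far the theorem of [6] extends to the general convex functions considered in [3]. For the class of convex $C^r$ functions on $\mathbb R^2$ with bounded level sets, the restricted method always converges in value to the minimum if and only if

$$r>r_0=\frac{\log 2}{\log(1/\lambda)}-1=3.0605\ldots,\qquad \lambda=\frac{1+\sqrt{33}}{8}. \tag{1}$$

The number $r_0$ is the exponent at which McKinnon's particular construction breaks down. Thus no other sequence of reflections, contractions and shrinks can give a smoother convex counterexample with bounded level sets.

We prove convergence more generally for quasiconvex functions whose stationary points are global minimizers, and we allow a small proportion of expansions. We make no claim about runs of the standard method that expand frequently.

## 2 The Nelder–Mead simplex method

We use the standard coefficients and the formulation of [7] in dimension two. The initial triangle is nondegenerate. At iteration $k$ the vertices $z_1,z_2,z_3$ are ordered so that their values satisfy $f_1^{(k)}\le f_2^{(k)}\le f_3^{(k)}$. Ties may be broken arbitrarily. Put

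$$m=\tfrac12(z_1+z_2),\qquad u=\tfrac12(z_1-z_2),\qquad d=z_3-m .$$

The trial points are $z_r=m-d$, $z_e=m-2d$, $z_{oc}=m-d/2$ and $z_{ic}=m+d/2$, with values $f_r,f_e,f_{oc},f_{ic}$. The first applicable rule below is executed.

1. **Expansion:** if $f_e<f_r<f_1$, replace $z_3$ by $z_e$.
2. **Reflection:** if $f_r<f_2$, replace $z_3$ by $z_r$.
3. **Outside contraction:** if $f_2\le f_r<f_3$ and $f_{oc}\le f_r$, replace $z_3$ by $z_{oc}$.
4. **Inside contraction:** if $f_r\ge f_3$ and $f_{ic}<f_3$, replace $z_3$ by $z_{ic}$.
5. **Shrink:** replace each $z_i$ by $(z_1+z_i)/2$.

A *run* is a sequence of triangles generated in this way, except that rule 1 may be skipped at any iteration. The standard method never skips it, and the restricted method always does. We write $E(k)$ and $C(k)$ for the numbers of expansions and contractions among the first $k$ iterations.

The area of the triangle is $|\det(u,d)|$. A reflection preserves it, an expansion doubles it and a contraction halves it. We also use the matrix

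$$\Sigma=3uu^T+dd^T=\frac12\sum_{a<b}(z_a-z_b)(z_a-z_b)^T,$$

which does not depend on the order of the vertices. A reflection rotates the triangle by $180^\circ$ and preserves $\Sigma$. In the order of symmetric matrices, the new matrix $\Sigma'$ satisfies

$$\tfrac14\Sigma\preceq\Sigma'\preceq\Sigma\ \ \text{(contraction)},\qquad \Sigma\preceq\Sigma'\preceq4\Sigma\ \ \text{(expansion)}. \tag{2}$$

For $r=p+\alpha$ with $p$ an integer and $0<\alpha<1$, the class $C^r$ consists of the $C^p$ functions whose derivatives of order $p$ are locally Hölder continuous with exponent $\alpha$.

## 3 The results of Galántai, McKinnon, and Lagarias, Poonen and Wright

We recall the closest earlier results. They are not used in our proofs.

**Theorem 1.** *(Theorem 3 of [3]) If $f$ is convex and bounded below on $\mathbb R^2$, then the three vertex values of the NM method have the same limit.*

**Theorem 2.** *(Theorem 1.2 of [6]) If $f\in C^2(\mathbb R^2)$ has bounded level sets and an everywhere positive definite Hessian, then the restricted NM method converges to the minimizer from every nondegenerate triangle.*

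In McKinnon's examples [9], the best vertex stays fixed and every step is an inside contraction. Each step halves the area and multiplies the width by $\lambda=0.84307\ldots$. The exponent (1) is characterized by $2\lambda^{r_0+1}=1$. McKinnon also showed that this particular behavior cannot occur with more than three continuous derivatives.

We take two ideas from [6]. The first is to approximate $f$ near a nonstationary point by $y+x^2$ in suitable coordinates. The second is to obtain a contradiction from the growth of the quotient $\text{area}/\text{width}^3$. In [6] this growth is established by a computer-assisted examination of sequences of at most 14 steps.

Two difficulties arise when the curvature of the level curves may vanish. The parabolic approximation has to be justified, and the curvature may change by an arbitrarily large factor during a long sequence of reflections. Lemmas 3 and 4 settle the first point. Lemmas 5 and 6 lead to a growth estimate that is unaffected by the second.

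## 4 Runs that do not approach the minimum

Fix $r$ with $r_0<r<4$, and choose $\varepsilon$ so that

$$0<\varepsilon\le10^{-4},\qquad 2(3^{\varepsilon}\lambda)^{r+1}<1. \tag{3}$$

We consider a function and a run with the following properties.

- **(A1)** $f\in C^2(\mathbb R^2)$, every set $\{f\le c\}$ is convex, and every stationary point of $f$ is a global minimizer.
- **(A2)** $f$ is of class $C^r$ near each nonstationary point at which the level curve has zero curvature.
- **(A3)** The run is bounded and $E(k)\le\varepsilon C(k)+O(1)$.

By quasiconvexity $f_3^{(k)}$ is nonincreasing (cf. Lemma 6 of [3]). Throughout this section we assume (A1)–(A3) and

$$f^*:=\lim_{k\to\infty}f_3^{(k)}>\inf f. \tag{4}$$

The letter $K$ denotes positive constants that may depend on $f$ and on the run.

We shall use the following consequence of (A1):

$$\text{if } c>\inf f,\text{ then } f<c \text{ in the interior of } \{f\le c\}. \tag{5}$$

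Indeed, an interior point with value $c$ would be a local maximizer, and hence stationary.

**Lemma 1.** *No shrink occurs, $f_2^{(k)}\ge f^*$ for all $k$, and there are infinitely many contractions.*

*Proof.* The first two assertions are proved along the lines of Lemmas 7 and 11 of [3]. If $f_r\ge f_2$, then $f_{oc}\le\max\{f(m),f_r\}=f_r$. The point $z_{ic}$ is interior to the triangle, so $f_{ic}<f_3$ by (5). Hence no shrink occurs.

Suppose that $f_2^{(k)}<f^*$. The incoming vertex must have value at least $f^*$, so it comes from a contraction and is again the worst vertex. By induction the third vertex tends to $m$, whereas $f(m)\le f_2^{(k)}<f^*$. This is impossible.

If there were finitely many contractions, then by (A3) all late steps would be reflections. The vertices would lie in a bounded part of a translated lattice, so only finitely many triangles could occur. But each reflection strictly decreases the sum of the vertex values. □

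Number the contractions $j=0,1,2,\ldots$. Let $m_j,u_j,d_j,\Sigma_j$ and the area $A_j$ belong to the triangle just before contraction $j$. Let $c_j\ge f^*$ be its second vertex value, and put

$$s_j=(3|u_j|^2+|d_j|^2)^{1/2}=(\operatorname{tr}\Sigma_j)^{1/2}.$$

For an outside contraction we change the sign of $d_j$. For both kinds of contraction the incoming vertex is then $m_j+d_j/2$, and

$$f(m_j\pm u_j)\le c_j\le f(m_j+d_j)\le f(m_j-d_j). \tag{6}$$

Let $n_j$ be the number of expansions between contractions $j$ and $j+1$. By (A3),

$$n_0+\dots+n_j\le\varepsilon j+O(1),\qquad A_0\,2^{-j}\le A_j\le K\,2^{-(1-\varepsilon)j}. \tag{7}$$

**Lemma 2.** *We have $A_j\le Ks_j^3$ and $s_j\to0$. For large $j$, the numbers $G_j=|\nabla f(m_j)|$ are bounded away from zero. The lines spanned by the vectors $\nu_j=\nabla f(m_j)/G_j$ converge.*

*Proof.* By (6), $f(m_j)\ge f^*-Ks_j$. Hence (A1) and boundedness give $G_j\ge1/K$ whenever $s_j$ is sufficiently small. For these $j$, Taylor's formula and (6) give

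$$|\nu_j\cdot u_j|+|\nu_j\cdot d_j|\le Ks_j^2. \tag{8}$$

Thus $A_j\le Ks_j^3$. For the remaining $j$ this follows from $A_j\le s_j^2$. In particular,

$$A_j/s_j^2\le KA_j^{1/3}\to0 .$$

We claim that $|d_j|\ge0.9|u_j|$ for large $j$. Suppose the contrary along a subsequence. Fix a closed disc of radius $\rho_0$ in $\{f<f^*\}$, and choose a point $o_j$ in it at distance at least $\rho_0$ from the line $m_j+\mathbb Ru_j$. With a suitable sign,

$$\pm d_j=\alpha u_j+\beta(o_j-m_j),\qquad\beta>0 .$$

Then $A_j\ge\beta\rho_0|u_j|$. Since $s_j\le2|u_j|$, we get $\beta/|u_j|\to0$, and therefore $|\alpha|+\beta\le0.9+o(1)$. So one of the points $m_j\pm d_j$ is interior to the triangle with vertices $m_j+u_j$, $m_j-u_j$, $o_j$. This triangle lies in $\{f\le c_j\}$, so (5) contradicts (6).

By the claim, a late contraction multiplies $\operatorname{tr}\Sigma$ by at most $(3+0.81/4)/3.81<0.92^2$. Hence $s_{j+1}\le0.92\cdot2^{n_j}s_j$, and (7) gives $s_j\le K\,0.93^j$.

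Let $b_j$ be a unit eigenvector for the larger eigenvalue of $\Sigma_j$, which is at least $s_j^2/2$. By (2), $\Sigma_j\preceq4\Sigma_{j+1}$. Applying (8) at $j$ and at $j+1$, we obtain

$$|\nu_j\cdot b_j|\le Ks_j,\qquad |\nu_{j+1}\cdot b_j|\le Ks_{j+1}^2/s_j\le K2^{n_j}s_{j+1}.$$

Both bounds are summable by (7). Hence the angles between the lines $\mathbb R\nu_j$ and $\mathbb R\nu_{j+1}$ are summable. □

Choose orthonormal coordinates $(x,y)$ so that the limiting line is the $y$-axis, and write $x(z)$ for the first coordinate of $z$. From now on $j$ is large. Then $\partial f/\partial y$ does not vanish in a disc of fixed radius about $m_j$. It follows that

$$|x(u_j)|<|x(d_j)|. \tag{9}$$

Otherwise $d_j=\alpha u_j+(0,\beta)$ with $|\alpha|\le1$ and $\beta\ne0$. Since $f(m_j\pm\alpha u_j)\le c_j$ and $f$ is strictly monotone in $y$, one of the values $f(m_j\pm d_j)$ would be less than $c_j$, contrary to (6).

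Choose the sign of $u_j$ so that

$$v_j:=x(u_j)/x(d_j)\in[0,1),\qquad\text{and put}\qquad w_j=|x(d_j)|.$$

We measure the width of a triangle as follows. If the two gaps between the ordered abscissas of its vertices are $a\ge b\ge0$, let

$$W=a+\theta b,\qquad \theta=\frac{\sqrt{33}-5}{2}=0.37228\ldots$$

Let $W_j$ be the width just before contraction $j$. By (8) and (9), the numbers $s_j,w_j,W_j$ have bounded ratios. Lemma 2 therefore gives

$$F_j:=A_j/W_j^3\le K. \tag{10}$$

Define

$$\sigma(v)=\frac{|1-2v|}{1+6v},\qquad h(v)=\begin{cases}2v,&0\le v\le\frac12,\\[1mm] \dfrac{1+2v}{6v-1},&\frac12\le v\le1.\end{cases}$$

Note that $\sigma<1/5$ and $h>1/2$ on $(1/4,1]$, while $\sigma\le1/7$ and $h\ge3/5$ on $[1/2,1]$.

**Lemma 3.** *(i) If $n_j=0$, then $v_{j+1}=\sigma(v_j)$ or $v_{j+1}=h(v_j)$. If moreover $v_j,v_{j+1}\ge1/2$, then $w_{j+1}/w_j=(6v_j-1)/4$.*

*(ii) If $n_j=0$, then $F_{j+1}/F_j$ has the following lower bounds.*

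| Condition | $v_j\le1/6$ | $v_j\le1/5$ | $v_j\le1/4$ | any $v_j$ |
|---|---|---|---|---|
| Lower bound | $4$ | $3$ | $1.9$ | $5/6$ |

*(iii) In all cases $F_{j+1}\ge\frac56\left(\frac2{27}\right)^{n_j}F_j$. Moreover, $s_j^{r+1}=o(A_j)$.*

*Proof.* Measure abscissas from $x(m_j)$ in units of $x(d_j)$, and write $v=v_j$. After contraction $j$ the abscissas are $-v$, $v$ and $1/2$. Reflections change this triple only by translation and change of sign. By (9), the vertex that is contracted next has an extreme abscissa. The possibilities are:

| Contracted vertex | $w_{j+1}/w_j$ | $v_{j+1}$ |
|---|---|---|
| $-v$ | $(1+6v)/4$ | $\sigma(v)$ |
| $1/2$, if $v<1/2$ | $1/2$ | $h(v)$ |
| $v$, if $v>1/2$ | $(6v-1)/4$ | $h(v)$ |

This proves (i).

Before contraction $j$ the gaps are $2v$ and $1-v$. Afterwards they are $2v$ and $\frac12-v$ if $v\le\frac12$, and $v+\frac12$ and $v-\frac12$ otherwise. So the contraction multiplies $W$ by

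$$\rho(v)=\begin{cases}
\dfrac{1/2-(1-2\theta)v}{1-(1-2\theta)v},&0\le v\le\frac16,\\[3mm]
\dfrac{\theta/2+(2-\theta)v}{1-(1-2\theta)v},&\frac16\le v\le\frac13,\\[3mm]
\dfrac{\theta/2+(2-\theta)v}{\theta+(2-\theta)v},&\frac13\le v\le\frac12,\\[3mm]
\dfrac{(1-\theta)/2+(1+\theta)v}{\theta+(2-\theta)v}=\lambda,&\frac12\le v\le1.
\end{cases}$$

The function $\rho$ is continuous, is at most $1/2$ on $[0,1/6]$, and increases on $[1/6,1/2]$. We have $\rho(1/5)<0.54$, $\rho(1/4)<0.64$ and $2\lambda^3<1.2$. If $n_j=0$, then $F_{j+1}/F_j=1/(2\rho(v)^3)$, and (ii) follows.

An expansion at most doubles the sum $a+b$ of the gaps. Since $\frac{1+\theta}2(a+b)\le W\le a+b$, it multiplies $W$ by less than $3$. This gives the first assertion of (iii). Together with $\rho\le\lambda$ and (7), it also gives $s_j\le K(3^\varepsilon\lambda)^j$. The second assertion now follows from (3) and (7). □

The next lemma is the only place where (A2) is used. It shows that $f$ looks like a parabola on the scale of the triangles even if the curvature tends to zero. Put

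$$N_j=\tfrac12\big(f(m_j+d_j)+f(m_j-d_j)\big)-f(m_j),$$

$$t_j=\frac{f(m_j+u_j)-f(m_j-u_j)}{2N_j},\qquad g_j=\frac{f(m_j-d_j)-f(m_j+d_j)}{2N_j},$$

$$q_j(\alpha,\beta)=\alpha t_j-\beta g_j+(\alpha v_j+\beta)^2 .$$

**Lemma 4.** *For large $j$ we have $N_j>0$. Uniformly for $(\alpha,\beta)$ in bounded sets,*

$$f(m_j+\alpha u_j+\beta d_j)=f(m_j)+N_j\big(q_j(\alpha,\beta)+o(1)\big). \tag{11}$$

*Moreover,*

$$g_j\ge0,\qquad |t_j|+g_j\le1-v_j^2+o(1). \tag{12}$$

*Proof.* It suffices to argue along any subsequence on which $m_j$ converges. Its limit $p$ is nonstationary by Lemma 2. Let $\tau_j$ be a unit vector orthogonal to $\nu_j$, and put

$$\varphi_j(\xi)=f(m_j+\xi\tau_j)-f(m_j),\qquad \kappa_j=\varphi_j''(0).$$

We have $\varphi_j\ge0$. Otherwise some point $m_j+\xi\tau_j+\delta\nu_j$ with $\delta>0$ would have a smaller value than $m_j$. The derivative of $f$ at $m_j$ towards this point is $\delta G_j>0$, which contradicts quasiconvexity.

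For $\xi,\eta=O(s_j)$,

$$f(m_j+\xi\tau_j+\eta\nu_j)=f(m_j)+\varphi_j(\xi)+\big(G_j+O(s_j)\big)\eta. \tag{13}$$

In (6), compare a point $m_j\pm u_j$ having $\eta\ge0$ with a point $m_j\pm d_j$ having $\eta\le0$. This yields

$$A_j/s_j\le|\nu_j\cdot u_j|+|\nu_j\cdot d_j|\le K\max_{|\xi|\le s_j}\varphi_j(\xi). \tag{14}$$

We show next that $\kappa_j>0$ and

$$\varphi_j(\xi)=\tfrac12\kappa_j\xi^2+o(\kappa_js_j^2)\qquad(\xi=O(s_j)). \tag{15}$$

If the level curve has nonzero curvature at $p$, then $\kappa_j$ has a positive limit, and (15) follows from $f\in C^2$.

Otherwise $\kappa_j\to0$. By (A2), on a fixed interval about $0$ and uniformly in $j$,

$$\varphi_j(\xi)=\tfrac12\kappa_j\xi^2+\gamma_j\xi^3+O(|\xi|^r)$$

for some numbers $\gamma_j$. Hence $\varphi_j(\xi)\le\varphi_j(\xi)+\varphi_j(-\xi)\le\kappa_j\xi^2+K|\xi|^r$, and (14) gives

$$A_j\le K(\kappa_js_j^3+s_j^{r+1}).$$

By Lemma 3(iii) it follows that $\kappa_j>0$ and $s_j^{r-2}=o(\kappa_j)$. Thus $L_j=\kappa_j^{1/(r-2)}$ satisfies $L_j\to0$ and $s_j/L_j\to0$. As in Glaeser's inequality [4], nonnegativity now controls the next coefficient: $\varphi_j(\pm L_j)\ge0$ implies $|\gamma_j|\le K\kappa_j/L_j$. Both $|\gamma_j|s_j^3$ and $s_j^r$ are therefore $o(\kappa_js_j^2)$, which proves (15).

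By (14) and (15), the $\nu_j$-components of $u_j$ and $d_j$ are $O(\kappa_js_j^2)$. Up to a common sign, their $\tau_j$-components differ from their abscissas by $o(s_j)$. So (13) becomes

$$f(m_j+\alpha u_j+\beta d_j)-f(m_j)=G_j\,\nu_j\cdot(\alpha u_j+\beta d_j)+\tfrac12\kappa_jw_j^2\big((\alpha v_j+\beta)^2+o(1)\big).$$

This gives $N_j=\frac12\kappa_jw_j^2(1+o(1))$ and (11). Finally, (12) follows from (6) and (11). □

By the proof of Lemma 3, the width decreases most slowly when $v_j\ge1/2$. We now show that this cannot last long. Put

$$a_j=|t_j+v_jg_j|,\qquad B(v)=v^2-\tfrac23v+\tfrac1{12}.$$

By (12),

$$a_j\le1-v_j^2+o(1). \tag{16}$$

**Lemma 5.** *Let $j$ be large, $n_j=0$, $v_j\ge3/5$ and $v_{j+1}\ge1/2$. Then:*

*(i) $m_j+u_j$ is the worst vertex immediately after contraction $j$;*

*(ii) $a_{j+1}=\frac12(w_j/w_{j+1})^3a_j+o(1)$;*

*(iii) if also $n_{j+1}=0$ and $v_{j+2}\ge1/2$, then $a_j\ge B(v_j)-o(1)$.*

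*Proof.* We omit the index $j$ and use the coordinates $(\alpha,\beta)$ of (11). Put

$$X(\alpha,\beta)=\alpha v+\beta,\qquad \ell(\alpha,\beta)=\alpha t-\beta g,\qquad\delta=v-\tfrac12 ,$$

so that $q=\ell+X^2$. Define

$$p_0=(1,0),\qquad p_1=(-1,0),\qquad p_{i+2}=p_i+(-1,\tfrac12),$$

and let $T_i$ be the triangle with vertices $p_i,p_{i+1},p_{i+2}$. Contraction $j$ produces $T_0$, and the reflection of $p_i$ takes $T_i$ to $T_{i+1}$.

Write $X_i=X(p_i)$, $Q_i=q(p_i)$ and $D_i=Q_{i+1}-Q_i$. Since $X_i\le v$, inequality (12) gives

$$Q_i-Q_{i+2}=t+\tfrac g2+2\delta X_i-\delta^2\le t+\tfrac g2+v^2-\tfrac14\le\tfrac34+o(1). \tag{17}$$

The equality in (17) shows that $D_{i+2}-D_i=2\delta(X_i-X_{i+1})$. This equals $4v\delta\ge0.24$ for even $i$, and it is negative for odd $i$. Also

$$|D_0|=2|t|\le1.28+o(1),\qquad D_1=t-\tfrac g2+\tfrac14-v^2\le0.64+o(1).$$

In particular $D_{12}\ge0.16-o(1)$, so $p_{12}$ is not the worst vertex of $T_{12}$. Hence the run passes through $T_0,\ldots,T_i$ for some $i\le12$, and its step from $T_i$ is not the reflection of $p_i$.

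The worst vertex of $T_i$ is not $p_{i+2}$. For $i\ge1$ this holds because $p_{i+2}$ has just been accepted by a reflection. For $i=0$ it holds because $Q_2\le1/4$ and $\max\{Q_0,Q_1\}\ge v^2\ge0.36$.

Suppose that the worst vertex is $p_{i+1}$. If $i\ge2$, then $D_{i-2}\le o(1)$, since $p_{i-2}$ was worst in $T_{i-2}$. Hence in all cases $D_i\le\max\{1.28,\,4v\delta\}+o(1)$. The reflection point $p'=p_i+p_{i+2}-p_{i+1}$ satisfies

$$q(p')+Q_{i+1}-Q_i-Q_{i+2}=2(X_{i+1}-X_i)(X_{i+1}-X_{i+2})=4v^2+2v .$$

Using (17) and $v\ge3/5$, we obtain

$$q(p')-\max\{Q_i,Q_{i+2}\}\ge4v^2+2v-D_i-\tfrac34-o(1)\ge0.61-o(1).$$

So $p_{i+1}$ is contracted. Then $v_{j+1}=\sigma(v)\le1/7$, contrary to the assumption.

Therefore $p_i$ is worst in $T_i$, and it is the vertex replaced in contraction $j+1$. Whether $i=0$ or $i\ge1$, the vertex $p_0$ is worst in $T_0$. This proves (i).

Since $i\le12$, the data $m',u',d'$ of contraction $j+1$ have bounded coordinates. Hence $N_{j+1}$, $t_{j+1}$ and $g_{j+1}$ can be computed from (11). Here $|X(d')|=w_{j+1}/w_j\ge0.65$, and

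$$t_{j+1}=\frac{\ell(u')+2X(m')X(u')}{X(d')^2}+o(1),\qquad g_{j+1}=-\frac{\ell(d')+2X(m')X(d')}{X(d')^2}+o(1).$$

As $v_{j+1}=X(u')/X(d')$, this gives

$$a_{j+1}=\frac{|\ell(u')X(d')-\ell(d')X(u')|}{|X(d')|^3}+o(1).$$

The numerator equals $|t+vg|\,|\det(u',d')|$. In the present coordinates $|\det(u',d')|=1/2$, and (ii) follows.

For (iii), suppose first that $f(p_3)\ge f(p_0)$. By (i), the next step is then the inside contraction of $p_0$. Hence $m_{j+1}+u_{j+1}=p_2$ and $m_{j+1}-u_{j+1}=p_1$. Since $v_{j+1}=h(v)\ge3/5$, part (i) applies at $j+1$ and gives $f(p_2)\ge f(p_1)$. By (11), these two inequalities are incompatible with

$$(Q_3-Q_0)+3(Q_2-Q_1)=1-2v-2g\le-0.2 .$$

Hence $f(p_3)<f(p_0)$, and so $Q_3-Q_0=3B(v)-3t-g/2\le o(1)$. Since $g\ge0$, we conclude that $a_j\ge t+g/6\ge B(v)-o(1)$. □

**Lemma 6.** *Consider sufficiently late consecutive contractions with no expansion between them.*

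*(i) If $v_j,v_{j+1},v_{j+2}\ge1/2$, then $v_j<0.87$.*

*(ii) At most eleven consecutive numbers $v_j$ are at least $1/2$.*

*Proof.* The function $B$ increases on $[1/2,1]$. If $v_j\ge0.87$, then $B(v_j)>0.26$ and $1-v_j^2<0.25$. This contradicts Lemma 5(iii) and (16), and proves (i).

Suppose that $v_j,\ldots,v_{j+11}\ge1/2$. Each term is then obtained from the preceding one by $h$. On $[1/2,1]$ the map $h$ is decreasing, with fixed point $v_*=(3+\sqrt{33})/12>0.728$. Hence for $i=j$ or $i=j+1$, all of $v_i,v_{i+2},\ldots,v_{i+8}$ are at least $v_*$.

For $l=i,i+2,i+4,i+6$, Lemma 3(i) gives

$$\frac{w_{l+2}}{w_l}=\frac{(6v_l-1)(6h(v_l)-1)}{16}=\frac{7+6v_l}{16}>0.71 .$$

Since $1/(4\cdot0.71^3)<0.7$, Lemma 5(ii) yields $a_{l+2}\le0.7\,a_l+o(1)$. Therefore, by (16),

$$a_{i+8}\le0.7^4(1-v_*^2)+o(1)\le0.113+o(1).$$

But Lemma 5(iii) gives $a_{i+8}\ge B(v_*)-o(1)\ge0.127-o(1)$. This contradiction proves (ii). □

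## 5 A generalization of Theorem 2 to convex functions

**Theorem 3.** *For every $r>r_0$ there is an $\varepsilon=\varepsilon(r)>0$ with the following property. Let $f:\mathbb R^2\to\mathbb R$ be convex and of class $C^r$, or more generally let $f$ satisfy (A1) and (A2). Then every bounded run with $E(k)\le\varepsilon C(k)+O(1)$ satisfies*

$$\lim_{k\to\infty}f_1^{(k)}=\lim_{k\to\infty}f_2^{(k)}=\lim_{k\to\infty}f_3^{(k)}=\min f .$$

*Proof.* We may decrease $r$ so that $r_0<r<4$, and we take $\varepsilon$ as in (3). It suffices to prove $f_3^{(k)}\to\inf f$, since the infimum is then attained at an accumulation point of the run. Assume the contrary, which is (4). We shall contradict (10).

We first show that if $j$ is large and $n_j=\dots=n_{j+16}=0$, then

$$F_{j+l}\ge1.03\,F_j\quad\text{for some }1\le l\le17. \tag{18}$$

If $v_j\le1/4$, then Lemma 3(ii) gives (18) with $l=1$. Otherwise let $v_j,\ldots,v_i$ be the maximal string of terms greater than $1/4$ that starts at $j$, and let $M=i-j+1$ be its length. Inside the string the transitions are given by $h$, so $v_{j+1},\ldots,v_i>1/2$. By Lemma 6(ii), $M\le12$. The string ends with the transition $v_{i+1}=\sigma(v_i)$.

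*Case 1: $M=1$.* Then $v_{j+1}<1/5$ and $F_{j+2}\ge\frac56\cdot3\,F_j$.

*Case 2: $2\le M\le7$.* Then $v_{i+1}\le1/7$ and $F_{i+2}\ge4(5/6)^7F_j>1.11\,F_j$.

*Case 3: $8\le M\le12$.* By Lemma 6(i), both $v_{i-6}$ and $v_{i-5}$ lie in $(1/2,\,0.87)$. On $[1/2,1]$ the iterate $h^6$ is increasing and $h^5$ is decreasing. Since $h^6(0.87)=0.743\ldots$ and $h^5(0.87)=0.707\ldots$, we get

$$0.7<v_i<0.75,\qquad \tfrac1{13}<v_{i+1}<\tfrac1{11}.$$

If $v_{i+2}=h(v_{i+1})$, then $v_{i+2}<1/5$, and

$$F_{i+3}\ge4\cdot3\cdot(5/6)^{12}F_j>1.3\,F_j.$$

If $v_{i+2}=\sigma(v_{i+1})$, then $9/17<v_{i+2}<11/19$, and a new string starts at $i+2$. This string has at most three terms. Otherwise

$$v_{i+3}=h(v_{i+2})>h(11/19)=41/47>0.87$$

and $v_{i+4},v_{i+5}>1/2$, contrary to Lemma 6(i). The new string is followed by a term that is at most $1/7$. The two strings and the two terms following them occupy at most $17$ indices. Together they multiply $F$ by at least $4^2(5/6)^{15}>1.03$. This proves (18).

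Now start at a large index and move forward as follows. If $n_j=\dots=n_{j+16}=0$, use (18). Otherwise advance by one index and use Lemma 3(iii). By (7), at most $17\varepsilon J+O(1)$ moves of the second kind occur before an index $J$ is reached. Hence, for infinitely many $J$,

$$\log F_J\ge J\left(\frac{1-17\varepsilon}{17}\log1.03-17\varepsilon\log\frac65-\varepsilon\log\frac{27}2\right)-O(1).$$

For $\varepsilon\le10^{-4}$ the expression in parentheses exceeds $10^{-3}$. This contradicts (10). □

**Remark 1.** If the Hessian of $f$ is positive definite, then (A1) holds and (A2) is vacuous. Thus Theorem 3 contains Theorem 2.

The following example shows that the inequality $r>r_0$ must be strict. It is a variant of McKinnon's construction [9], with outside contractions in place of inside contractions.

**Example 1.** The function

$$f(x,y)=|x|^{r_0}+y+y^2$$

is strictly convex, has bounded level sets and is of class $C^{r_0}$. Its minimum is $-1/4$. Put

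$$\mu=\lambda^{r_0}=\frac1{2\lambda}=\frac{\sqrt{33}-1}8,\qquad P_k=\left((-\lambda)^k,\ \tfrac12\mu^k\right).$$

The points $P_0,P_1,P_2$ are not collinear, since $1,-\lambda,\mu$ are distinct. These three numbers are the roots of $4\zeta^3-3\zeta^2-3\zeta+2$, so

$$P_{k+3}=\tfrac34(P_{k+1}+P_{k+2})-\tfrac12P_k .$$

The values $f(P_k)=\frac32\mu^k+\frac14\mu^{2k}$ decrease strictly. Hence $P_k$ is the worst vertex of the triangle $P_k,P_{k+1},P_{k+2}$, and $P_{k+3}$ is its outside contraction point.

The reflection point is $\left(-a(-\lambda)^k,\,-b\mu^k\right)$, where

$$a=1+\lambda-\lambda^2=1.1323\ldots,\qquad b=\tfrac12(1-\mu-\mu^2)=0.027\ldots$$

Since $a^{r_0}=1.462\ldots$, we have $1.43\mu^k<f_r<1.44\mu^k$. Therefore

$$f(P_{k+3})<f(P_{k+1})<\mu^k<f_r<1.5\mu^k<f(P_k).$$

Every step is an outside contraction, for both the standard and the restricted method. The triangles converge to the origin, where $\nabla f=(0,1)$.

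Bounded level sets force every run to be bounded. Theorem 3 and Example 1 therefore give the following characterization.

**Corollary 1.** *Let $r\ge1$. The following statements are equivalent.*

*(i) For every convex $f\in C^r(\mathbb R^2)$ with bounded level sets and every nondegenerate initial triangle, the vertex values of the restricted NM method converge to $\min f$.*

*(ii) $r>r_0$.*

In particular, four continuous derivatives suffice and three do not. When (ii) holds, every accumulation point of the vertices is a minimizer. If the minimizer is unique, the triangles converge to it.

For the standard method we obtain a necessary condition for failure.

**Corollary 2.** *Let $f\in C^4(\mathbb R^2)$ be convex with bounded level sets. If the vertex values of the standard NM method do not converge to $\min f$, then*

$$\sup_k\big(E(k)-10^{-4}C(k)\big)=\infty .$$

*Proof.* Condition (3) holds with $r=3.5$ and $\varepsilon=10^{-4}$. □

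**Remark 2.** In contrast to Theorem 1, it is not enough that $f$ be bounded below. Example 4 of [3] gives an unbounded run for $e^{-x}+y^2$ in which $z_r$ is always accepted and the values tend to a positive limit. Example 5 of [3] shows that under the assumptions of Theorem 3 the triangles need not shrink to a point.

## 6 Closing remarks

Theorem 1 shows that the vertex values for a convex function on $\mathbb R^2$ that is bounded below have a common limit. For the restricted method and bounded level sets, Corollary 1 identifies exactly the smoothness that forces this limit to be the minimum.

The threshold has a simple explanation. In a failing run without expansions, each late contraction halves the area and multiplies the width $W$ by at most $\lambda$. The height of the triangle is therefore at least a constant multiple of $W^{r_0}$. When $r>r_0$, the Taylor remainder is too small to cause a contraction of such a triangle. Only the quadratic term can do so, and by (18) it cannot do so indefinitely.

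We have not tried to optimize the proportion $10^{-4}$. The argument is two-dimensional, and it gives no conclusion for runs that violate the bound on the number of expansions.
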